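# WHEN CAN THE STEP OF A FILTER METHOD BE EFFICIENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general filter algorithm of Ribeiro, Karas and Gonzaga converges if, near a feasible non-stationary point, each step reduces the objective by a multiple of the filter height. We ask for which constraints such steps exist. For twice continuously differentiable constraints, continuously differentiable objectives and a monotone infeasibility norm, we give a necessary and sufficient condition, among steps whose acceptance is guaranteed by the linearized constraints and a curvature bound. The limiting normals to the level sets of the infeasibility must lie in the KKT cone, and the infeasibility must satisfy a Łojasiewicz-type inequality. The exponent of this inequality determines which powers of the filter height, between 1/2 and 1, can be gained. We present a relaxed SQP step that attains these powers without knowing them. For analytic constraints and the usual norms, with unrestricted restoration, the condition on the normals is the weakest constraint qualification under which limits of the method are KKT points. Finally, both conditions hold whenever the distance to the feasible set is of smaller order than the square root of the infeasibility.

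**Key words.** Filter methods, constraint qualifications, error bounds, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction.

Consider the problem

$$
(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad c_E(x)=0,\quad c_I(x)\le 0,
$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and feasible set $S$. Infeasibility is measured by $h(x)=\|c(x)^+\|$, where $z_i^+=z_i$ for $i\in E$ and $z_i^+=\max\{0,z_i\}$ for $i\in I$. We call a point *stationary* if it satisfies the KKT conditions.

Filter methods, due to Fletcher and Leyffer [11], reject trial points whose pairs $(f,h)$ are dominated by stored pairs. Convergence proofs for SQP versions were given in [10, 12].

Ribeiro, Karas and Gonzaga [18] reduced the analysis to one hypothesis on the step, called H3; see also [16]. Near a feasible non-stationary point, the objective must decrease by a multiple of the height $v_k$ of the lowest filter entry. They verified H3 for an SQP step under the Mangasarian–Fromovitz constraint qualification (MFCQ) and an $O(h)$ bound on the normal step. In that setting the decrease is even of order $\sqrt{v_k}$.

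MFCQ is still the assumption used in recent analyses of related methods [14]. The inexact restoration filter method of Gonzaga, Karas and Vanti [13] reaches points with the approximate gradient projection (AGP) property [15], but it assumes that restoration changes the objective by $O(h)$.

More is known for augmented Lagrangian methods. Under a generalized Łojasiewicz inequality, their feasible limits satisfy the complementary approximate KKT (CAKKT) condition [5]. The weakest constraint qualifications that turn AGP and CAKKT into KKT were found in [4]. The limit points of these methods were characterized in [1], and convergence under the error bound $\operatorname{dist}(x,S)=O(h(x))$ was proved in [2].

In this paper we read H3 as a property of the constraints. *For which constraints can an efficient step be taken, whatever the objective? Is the gap between the required decrease $v_k$ and the known decrease $\sqrt{v_k}$ ever needed?* Under Hypothesis H1 below, we prove the following.

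1. Call a step *safe* if its acceptance follows from the linearized constraints and a bound on their curvature. For $p\in[1/2,1]$, safe steps gaining the $p$th power of the filter height exist for all objectives if and only if two conditions, (Q) and (L$_p$), hold (Theorem 3.4). The power $1$ in H3 is the smallest that covers all polynomial constraints satisfying (Q).
2. One relaxed SQP step attains this decrease for every such $p$ (Theorem 4.2). It needs neither consistent linearizations nor a bound on the restoration step. For analytic constraints and the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, (Q) is necessary and sufficient for all runs converging to the point, for all objectives, to have a stationary limit (Theorem 4.4).
3. The estimate $\operatorname{dist}(x,S)=o(\sqrt{h(x)})$ implies (Q) and (L$_{1/2}$), and $o$ cannot be replaced by $O$ (Theorem 5.2). This covers points at which the error bound, AGP-regularity and CAKKT-regularity all fail.

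The two conditions have antecedents. For the Euclidean norm, (L$_1$) is the inequality used in [5], and (Q) is a condition on the gradient of the quadratic penalty, of the kind studied in [1]. Exponents above $1/2$ were related to the existence of multipliers at minimizers by Yang and Meng [19]. To our knowledge, the three results above are new.

Section 2 recalls the filter algorithm and states the two conditions. Section 3 contains the characterization, Section 4 the relaxed step, and Section 5 the comparison with other constraint qualifications.

## 2. The algorithm.

Throughout the paper we assume the following.

**H1.** The function $f$ is continuously differentiable, $c$ is twice continuously differentiable, and the norm defining $h$ is monotone: $\|y\|\le\|z\|$ whenever $|y_i|\le|z_i|$ for all $i$.

A pair $(\tilde f,\tilde h)$ *forbids* $x$ if $f(x)\ge\tilde f$ and $h(x)\ge\tilde h$.

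**Algorithm 2.1.** *General filter algorithm* [18]

Given $x^0\in\mathbb R^n$, $F_0=\emptyset$ and $\alpha\in(0,1)$, repeat for $k=0,1,\dots$

1. Set $\bar F_k=F_k\cup\{(f(x^k)-\alpha h(x^k),\,(1-\alpha)h(x^k))\}$.
2. Stop if $x^k$ is stationary. Otherwise compute a point $x^{k+1}$ not forbidden by any pair in $\bar F_k$.
3. Set $F_{k+1}=F_k$ if $f(x^{k+1})<f(x^k)$, and $F_{k+1}=\bar F_k$ otherwise.

The *filter height* and the *filter slack* are

$$
v_k=\min\big(\{1\}\cup\{\tilde h:(\tilde f,\tilde h)\in F_k\}\big),\qquad
H_k=\min\big(\{1\}\cup\{\tilde h:(\tilde f,\tilde h)\in F_k,\ \tilde f\le f(x^k)\}\big).
$$

An iteration starting at a feasible point must decrease $f$, so $0<v_k\le H_k\le1$. Since $F_k$ does not forbid $x^k$, we have $h(x^k)<H_k$ whenever $h(x^k)<1$. Also,

$$
h(y)<H_k\ \text{ and }\ f(y)<f(x^k)-\alpha h(x^k)\quad\Longrightarrow\quad \bar F_k\text{ does not forbid }y. \tag{2.1}
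$$

The convergence analysis uses two further hypotheses.

**H2.** The algorithm generates an infinite bounded sequence.

**H3 at $\bar x$.** There are $M>0$ and a neighborhood $V$ of $\bar x$ such that $f(x^k)-f(x^{k+1})\ge Mv_k$ whenever $x^k\in V$.

The next lemma is [18, Theorem 2.5], phrased without reference to stationarity. We recall its proof.

**Lemma 2.2.** *Under H2, there is a feasible accumulation point at which H3 fails.*

*Proof.* Suppose first that the set $\mathcal K$ of iterations that do not decrease $f$ is infinite. If $h(x^k)\ge\delta>0$ for infinitely many $k\in\mathcal K$, then two such indices $j<k$ have pairs $(f,h)$ differing by less than $\alpha\delta$ in each component. The entry of iteration $j$ would then forbid $x^k$. Hence $h(x^k)\to0$ along $\mathcal K$, and any accumulation point along $\mathcal K$ has the required properties.

If $\mathcal K$ is finite, then $v_k$ is eventually constant and $f(x^k)-f(x^{k+1})\to0$. Thus H3 fails at every accumulation point. If $\liminf h(x^k)>0$, acceptance would force $h(x^{k+1})<(1-\alpha)h(x^k)$ for all large $k$, which is absurd. So some accumulation point is feasible. $\square$

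**The infeasibility measure.** Let $|\cdot|$ be the Euclidean norm and $A$ the Jacobian of $c$. By monotonicity, $N(z)=\|z^+\|$ is the distance from $z$ to the cone $\{z_E=0,\ z_I\le0\}$. It is therefore sublinear and 1-Lipschitz. Define

$$
h_x(d)=N(c(x)+A(x)d),\qquad \partial h(x)=A(x)^T\partial N(c(x)),\qquad \sigma(x)=\min\{|g|:g\in\partial h(x)\}.
$$

The set $\partial h(x)$ is both the Clarke subdifferential of $h$ at $x$ and the subdifferential of the convex function $h_x$ at $0$.

If $h(x)>0$, every $\lambda\in\partial N(c(x))$ has dual norm one, and satisfies $\lambda^Tc(x)=h(x)$ and $\lambda^Tz\le N(z)$ for all $z$. For $i\in I$ we have $\lambda_i\ge0$, with $\lambda_i=0$ if $c_i(x)<0$.

Fix $\bar x\in S$. There is $L_0>0$ such that, for $x$ and $x+d$ near $\bar x$ and $g\in\partial h(x)$,

$$
|h(x+d)-h_x(d)|\le L_0|d|^2,\qquad h(x+d)\ge h(x)+g^Td-L_0|d|^2. \tag{2.2}
$$

**The two conditions.** We associate two cones with $\bar x$:

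$$
K=\{A(\bar x)^T\lambda:\ \lambda_i\ge0\text{ and }\lambda_ic_i(\bar x)=0\text{ for }i\in I\},
$$

$$
K_h=\{0\}\cup\{\lim\mu_jg_j:\ x_j\to\bar x,\ x_j\notin S,\ \mu_j\ge0,\ g_j\in\partial h(x_j)\}.
$$

The point $\bar x$ is stationary exactly when $-\nabla f(\bar x)\in K$. The cone $K_h$ collects the limiting normals to the positive level sets of $h$. Our conditions at $\bar x$ are the following.

- **(Q)** $K_h\subset K$.
- **(L$_p$)**, for $1/2\le p<1$: there is $\kappa>0$ with $\sigma(x)\ge\kappa h(x)^p$ for all infeasible $x$ near $\bar x$.
- **(L$_1$)** $\sigma(x)/h(x)\to\infty$ as $x\to\bar x$ with $x\notin S$.

Clearly (L$_p$) implies (L$_q$) for $p\le q\le1$.

We speak of the *analytic case* when $c$ is real analytic and the norm is $\ell_1$, $\ell_2$ or $\ell_\infty$. Then $h$ is continuous and subanalytic. By [7, Theorem 3.1], near its minimizer $\bar x$ it satisfies $\sigma\ge\kappa h^\theta$ wherever $h>0$, for some $\kappa>0$ and $\theta\in[0,1)$. So, in the analytic case, (L$_p$) always holds for some $p<1$.

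## 3. Existence of efficient steps.

Without a restriction on the step, our question would be one of global optimization, since a method could jump to any better feasible point. We consider steps that are justified by first-order information on the constraints, as in [18, Lemma 3.2]. Fix $L>0$ and set

$$
\hat h_x(d)=\max\{N(c(x)+A(x)d+w):\ \|w\|\le L|d|^2\}.
$$

This is the largest infeasibility at $x+d$ over all constraint maps with the same value and Jacobian at $x$ and with remainder at most $L|d|^2$. Indeed, for $d\ne0$, each $w$ arises by adding $|y-x|^2w/|d|^2$ to the linearization. We have

$$
\hat h_x(d)\le h_x(d)+L|d|^2, \tag{3.1}
$$

$$
\hat h_x(d)\ge h(x)+g^Td+L|d|^2\qquad\text{if }x\notin S,\ g\in\partial h(x). \tag{3.2}
$$

For (3.2), write $g=A(x)^T\lambda$ and choose $w$ with $\lambda^Tw=L|d|^2$.

**Definition 3.1.** The constraints *admit safe steps of order $p$* at $\bar x\in S$ if the following holds for every continuously differentiable $f$ for which $\bar x$ is non-stationary. There are $M>0$ and a neighborhood $V$ of $\bar x$ such that, whenever $x\in V$ and $h(x)<H\le1$, some $d$ satisfies

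(a) $\hat h_x(d)<H$;

(b) $f(x+d)<f(x)-\alpha h(x)$ or $\hat h_x(d)<(1-\alpha)h(x)$;

(c) $f(x)-f(x+d)\ge MH^p$.

Here (a) is acceptance by an entry of height $H$ and arbitrarily low objective value, for which $v_k=H_k=H$. Condition (b) is acceptance by the current pair. For $p=1$, condition (c) is H3.

We first show that the objective can be decreased at a linear rate while leaving room for the linearization error.

**Lemma 3.2.** *Suppose that (L$_p$) holds at $\bar x\in S$ for some $p\in[1/2,1]$, and that $-\nabla f(\bar x)\notin K_h$. Then there is $a>0$ with the following property. Given $\Lambda,R>0$, there are $\delta>0$ and a neighborhood $V$ of $\bar x$ such that, whenever*

$$
x\in V,\qquad h(x)<H\le1,\qquad 0<\Delta\le\hat\Delta:=\max\{\delta H^p,\,Rh(x)\},
$$

*some $d$ with $|d|\le\Delta$ satisfies*

$$
h(x+d)\le\min\{h(x),\,H-\Lambda\Delta^2\},\qquad f(x+d)-f(x)\le-a\Delta,\qquad \nabla f(x)^Td\le-a\Delta.
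$$

*Proof.* By the definition of $K_h$, there are $a>0$ and an open ball $U$ around $\bar x$ such that, for $z\in U$,

$$
|\nabla f(z)|\ge16a,\qquad |\nabla f(z)+\mu g|\ge16a\quad\text{if }z\notin S,\ \mu\ge0,\ g\in\partial h(z). \tag{3.3}
$$

Shrinking $U$, we may assume that $|\nabla f|\le G$ on $U$, that any two gradients of $f$ in $U$ differ by at most $a$, and that $\sigma\ge\kappa h^p$ on $U\setminus S$ for some $\kappa>0$. Put $\varepsilon=2a/G\le1/8$.

We claim that, for small $\delta$ and $V$, the closed ball of radius $\Delta$ around $x$ lies in $U$ and

$$
\Lambda\Delta^2\le H/2,\qquad \sigma(z)\ge2\Lambda\Delta/\varepsilon\quad\text{if }|z-x|\le\Delta\text{ and }h(z)\ge H/2. \tag{3.4}
$$

The inclusion is clear. If $\Delta\le\delta H^p$, then $\Delta^2\le\delta^2H$ and $\sigma(z)\ge\kappa\Delta/(2\delta)$, so a small $\delta$ gives (3.4). If $\Delta\le Rh(x)$, then $\Delta^2\le R^2h(x)H$ and $h(z)\ge\Delta/(2R)$. In this case $z\to\bar x$ as $x\to\bar x$, so (L$_1$) gives (3.4) for a small $V$.

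*Reducing the infeasibility.* Let $y$ minimize $h(y)+\Lambda|y-x|^2/\varepsilon^2$ subject to $|y-x|\le\varepsilon\Delta$. If $y$ is on the boundary, then $h(y)\le h(x)-\Lambda\Delta^2$. Otherwise the optimality condition gives $\sigma(y)<2\Lambda\Delta/\varepsilon$, and so $h(y)<H/2$ by (3.4). In both cases,

$$
h(y)\le\min\{h(x),\,H-\Lambda\Delta^2\},\qquad f(y)\le f(x)+2a\Delta. \tag{3.5}
$$

*Reducing the objective.* Put $r=\Delta/2$ and take $t>h(y)$. Let $z$ minimize

$$
f(z)+\frac{8a}{r}|z-y|^2\quad\text{subject to}\quad h(z)\le t,\quad |z-y|\le r.
$$

Suppose that $|z-y|<r$. If $h(z)<t$, then $|\nabla f(z)|<16a$. If $h(z)=t$, then $0\notin\partial h(z)$, and the multiplier rule for Lipschitz functions [9, Theorem 6.1.1] gives $\mu\ge0$ and $g\in\partial h(z)$ with $|\nabla f(z)+\mu g|<16a$. Both conclusions contradict (3.3).

Hence $|z-y|=r$ and $f(z)\le f(y)-4a\Delta$. Letting $t\downarrow h(y)$ and using compactness, we obtain such a point $z$ with $h(z)\le h(y)$.

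Set $d=z-x$. Then $|d|\le\Delta$, and (3.5) gives the bound on $h(x+d)$ together with $f(x+d)-f(x)\le-2a\Delta$. By the mean value theorem, $\nabla f(x)^Td\le-2a\Delta+a|d|\le-a\Delta$. $\square$

For the converse we need objectives with prescribed values and gradients along a sequence. The construction is standard.

**Lemma 3.3.** *Let $r_j=|x_j-\bar x|>0$ satisfy $r_{j+1}\le\theta r_j$, where $\theta<1$. Let $u_j\to u$ and $e_j=o(r_j)$, and put $\beta=(1-\theta)/8$. Then there is a continuously differentiable $f$ with $\nabla f(\bar x)=-u$ and*

$$
f(x_j+d)=-u^T(x_j-\bar x)+e_j-u_j^Td\qquad\text{for }|d|\le\beta r_j.
$$

*Proof.* Take a smooth function $\chi$ equal to $1$ for $|z|\le\beta$ and to $0$ for $|z|\ge2\beta$. Set

$$
f(x)=-u^T(x-\bar x)+\sum_j\chi\Big(\frac{x-x_j}{r_j}\Big)\big[e_j-(u_j-u)^T(x-x_j)\big].
$$

The supports of the terms are disjoint and accumulate only at $\bar x$. The $j$th term is $o(r_j)$ and its gradient is $o(1)$, uniformly in $x$. The assertions follow. $\square$

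We can now answer the question of the introduction.

**Theorem 3.4.** *Let $\bar x\in S$ and $p\in[1/2,1]$. The constraints admit safe steps of order $p$ at $\bar x$ if and only if (Q) and (L$_p$) hold there. In particular, the property does not depend on $L$ or $\alpha$.*

*Proof. Sufficiency.* If $\bar x$ is non-stationary, (Q) gives $-\nabla f(\bar x)\notin K_h$. Apply Lemma 3.2 with $\Lambda=L+L_0+1$, $R=1/a$ and $\Delta=\hat\Delta$. By (2.2) and (3.1), $\hat h_x(d)\le H-\hat\Delta^2<H$. The objective decreases by at least $a\hat\Delta=\max\{a\delta H^p,h(x)\}$, which gives (b) and (c).

*Necessity.* Suppose first that $K=\mathbb R^n$. Then (Q) is trivial. The linearized cone, which is the polar $K^\circ$, equals $\{0\}$, so $h(x)\ge b|x-\bar x|$ near $\bar x$ for some $b>0$. Taking $d=\bar x-x$ in (2.2) gives $\sigma(x)\ge b/2$ for $x\ne\bar x$ near $\bar x$. Thus (L$_p$) holds.

Now let $K\ne\mathbb R^n$. Take $f$, $M$ and $V$ as in Definition 3.1, fix $x\in V\setminus S$, and let $H\downarrow h(x)$. By (3.2), the corresponding steps are bounded. A limit $d$ of these steps satisfies, for every $g\in\partial h(x)$,

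$$
g^Td+L|d|^2\le0,\qquad f(x)-f(x+d)\ge Mh(x)^p, \tag{3.6}
$$

$$
f(x)-f(x+d)\ge\alpha h(x)\quad\text{or}\quad g^Td+L|d|^2\le-\alpha h(x). \tag{3.7}
$$

In particular, $|d|\le\sigma(x)/L$.

To prove (L$_p$), take a unit vector $u\notin K$ and $f(x)=-\varepsilon u^Tx$ with $\varepsilon>0$. By (3.6), $\varepsilon\sigma(x)/L\ge Mh(x)^p$. This settles the case $p<1$. For $p=1$, (3.7) gives $\varepsilon\sigma/L\ge\alpha h$ or $\sigma^2/(4L)\ge\alpha h$. Hence $\liminf\sigma/h\ge\alpha L/\varepsilon$ as $x\to\bar x$. Since $\varepsilon$ is arbitrary, (L$_1$) follows.

Suppose that (Q) fails. Then there are infeasible points $x_j\to\bar x$ and nonzero subgradients $g_j=A(x_j)^T\lambda_j$ such that $u_j=g_j/|g_j|\to u\notin K$. We may assume that $r_j=|x_j-\bar x|$ satisfies $r_{j+1}\le r_j/2$.

The vectors $\lambda_j$ are bounded, and $A(\bar x)^T\lambda_j\in K$ for large $j$. Therefore

$$
|g_j|\operatorname{dist}(u_j,K)=\operatorname{dist}(g_j,K)=O(r_j).
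$$

Since $K$ is closed, it follows that $|g_j|\le Cr_j$ for some $C$.

Let $f$ be given by Lemma 3.3 with $e_j=0$. Then $\bar x$ is non-stationary. For large $j$, let $d_j$ satisfy (3.6) at $x_j$. Then

$$
|d_j|\le Cr_j/L,\qquad -u_j^Td_j\ge L|d_j|^2/(Cr_j).
$$

If $|d_j|\le\beta r_j$, then $f(x_j+d_j)-f(x_j)=-u_j^Td_j\ge0$. Otherwise, by continuity of $\nabla f$ at $\bar x$,

$$
f(x_j+d_j)-f(x_j)=-u_j^Td_j+o(r_j)\ge L\beta^2r_j/C+o(r_j)>0
$$

for large $j$. Both cases contradict the second inequality in (3.6). $\square$

## 4. A relaxed SQP step.

The steps of Lemma 3.2 come from nonlinear subproblems with unknown constants. In this section we obtain the same decrease from convex subproblems and backtracking.

**The step computation.** Write $x=x^k$ and $m_k(d)=\nabla f(x)^Td+\frac12d^TB_kd$, where the symmetric matrices $B_k$ are uniformly bounded. Given a radius $\Delta>0$, set

$$
\tau=h(x)+\min\big\{\max\{H_k-h(x),0\},\ \Delta^{3/2}\big\}.
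$$

We first find the linear decrease available within this tolerance:

$$
\pi(\Delta)=\max\{-\nabla f(x)^Td:\ h_x(d)\le\tau,\ \|d\|_\infty\le\Delta\}. \tag{4.1}
$$

We then give up at most half of it to improve feasibility:

$$
\rho(\Delta)=\min\{h_x(d):\ -\nabla f(x)^Td\ge\pi(\Delta)/2,\ \|d\|_\infty\le\Delta\}. \tag{4.2}
$$

Let $d^c$ solve (4.2). The trial step $d_\Delta$ is any feasible point of

$$
\text{minimize } m_k(d)\quad\text{subject to}\quad h_x(d)\le\rho(\Delta),\quad \|d\|_\infty\le\Delta \tag{4.3}
$$

with $m_k(d_\Delta)\le m_k(d^c)$.

**Restoration procedure.** As in [18], this procedure may return any point that is not forbidden by $\bar F_k$ and is less infeasible than $x^k$. Hypothesis H2 includes the assumption that it succeeds when called.

**Algorithm 4.1.** *Computation of $x^{k+1}$*

The constants are $0<\Delta_{\min}\le\Delta_{\max}$, $\gamma\in(0,1)$ and $\eta\in(0,1/2)$. Start with any $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

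1. Compute $\pi(\Delta)$. If $\pi(\Delta)\le\alpha h(x^k)$, obtain $x^{k+1}$ by restoration and return.
2. Compute $d_\Delta$. If $\bar F_k$ does not forbid $x^k+d_\Delta$ and $f(x^k)-f(x^k+d_\Delta)\ge\eta\pi(\Delta)$, return $x^{k+1}=x^k+d_\Delta$.
3. Replace $\Delta$ by $\gamma\Delta$ and go to step 1.

**Remarks.** All three subproblems are feasible. For a polyhedral norm, (4.1) and (4.2) are linear programs. When $\rho(\Delta)=0$, (4.3) is the usual SQP subproblem.

Relaxed linearizations go back at least to Burke and Han [8], and simultaneous descent in $f$ and $h$ is the idea of phase I–phase II methods [17]. Here the filter slack limits the relaxation, and the objective decrease is fixed before the feasibility target.

The loop is finite. If $h(x^k)>0$, this holds because $\pi(\Delta)\to0$. If $x^k$ is feasible and non-stationary, Farkas' lemma gives $\pi(\Delta)\ge b\Delta$ for small $\Delta$, with $b>0$. The actual decrease is at least $\pi(\Delta)/2-o(\Delta)$, and $h(x^k+d_\Delta)\to0$. By (2.1), a sufficiently small radius is accepted.

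**Theorem 4.2.** *Let the steps of Algorithm 2.1 be computed by Algorithm 4.1. Suppose that (L$_p$) holds at $\bar x\in S$ for some $p\in[1/2,1]$, and that $-\nabla f(\bar x)\notin K_h$. Then there are $M>0$ and a neighborhood $V$ of $\bar x$ such that every step from a point $x^k\in V$ satisfies*

$$
f(x^k)-f(x^{k+1})\ge MH_k^p\ge Mv_k.
$$

*In particular, H3 holds at every feasible non-stationary point satisfying (Q) and (L$_1$).*

*Proof.* Apply Lemma 3.2 with $x=x^k$, $H=H_k$, $\Lambda=(2n+2)L_0$ and $R=1/(\eta a\gamma)$. Its conclusion persists when $\delta$ and $V$ are reduced. We may therefore assume that $h<1$ on $V$ and make $\hat\Delta$ uniformly as small as needed. In particular, let $\hat\Delta\le\Delta_{\min}$ and $L_0\hat\Delta^{1/2}\le1$.

Take $\Delta\le\hat\Delta$, and let $d$ be the step given by the lemma. By (2.2),

$$
h_x(d)\le h(x)+\Delta^{3/2},\qquad h_x(d)\le H-(2n+1)L_0\Delta^2.
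$$

So $d$ is feasible for (4.1), and

$$
\pi(\Delta)\ge a\Delta. \tag{4.4}
$$

The midpoint of $d$ and a solution of (4.1) is feasible for (4.2). Since $h_x$ is convex and $\tau\le H$, we obtain $\rho(\Delta)\le H-(n+\frac12)L_0\Delta^2$. As $|d_\Delta|^2\le n\Delta^2$, (2.2) yields

$$
h(x+d_\Delta)<H. \tag{4.5}
$$

The matrices $B_k$ are bounded and $\nabla f$ is uniformly continuous near $\bar x$. Hence, uniformly in $k$,

$$
f(x)-f(x+d_\Delta)\ge-m_k(d^c)-o(\Delta)\ge\pi(\Delta)/2-o(\Delta).
$$

By (4.4), for sufficiently small $\hat\Delta$ this gives

$$
f(x)-f(x+d_\Delta)\ge\eta\pi(\Delta). \tag{4.6}
$$

The function $\pi$ is nondecreasing. Thus every radius $\Delta\ge\gamma\hat\Delta$ satisfies

$$
\eta\pi(\Delta)\ge\eta a\gamma\hat\Delta=\max\{\eta a\gamma\delta H^p,\ h(x)\}>\alpha h(x). \tag{4.7}
$$

Restoration is not called at any of these radii. By (2.1) and (4.5)–(4.7), every radius in $(\gamma\hat\Delta,\hat\Delta]$ passes the acceptance test. The loop therefore ends at an accepted radius larger than $\gamma\hat\Delta$. The test in step 2 and (4.7) prove the result with $M=\eta a\gamma\delta$. $\square$

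Combining this theorem with Lemma 2.2 gives global convergence.

**Corollary 4.3.** *Let the steps be computed by Algorithm 4.1. Suppose that H2 holds and that (L$_1$) holds at every feasible accumulation point, as it does in the analytic case. Then some feasible accumulation point $\bar x$ satisfies $-\nabla f(\bar x)\in K_h$. If (Q) holds at $\bar x$, this point is stationary.*

We next show that (Q) is needed for convergence itself, and not only for H3.

**Theorem 4.4.** *In the analytic case, the following are equivalent for $\bar x\in S$.*

*(i) Condition (Q) holds at $\bar x$.*

*(ii) For every continuously differentiable objective and every admissible restoration procedure, if an infinite run of Algorithms 2.1 and 4.1 converges to $\bar x$, then $\bar x$ is stationary.*

*Proof.* Corollary 4.3 shows that (i) implies (ii). Conversely, let $u\in K_h\setminus K$ be a unit vector. Consider the triples $(x,g,g/|g|)$ with $|x-\bar x|\le1$, $h(x)>0$ and $0\ne g\in\partial h(x)$. They form a bounded subanalytic set whose closure contains a triple $(\bar x,\bar g,u)$.

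By the curve selection lemma (see [6]), this triple is the endpoint of an analytic arc in the set. So there are arcs $x(t)$ and $g(t)$ such that, for small $t>0$,

$$
h(x(t))>0,\qquad 0\ne g(t)\in\partial h(x(t)),
$$

while $x(t)\to\bar x$ and $g(t)/|g(t)|\to u$ as $t\downarrow0$.

The functions $h(x(t))$ and $|x(t)-\bar x|$ have Puiseux expansions. For small $t>0$, each is therefore differentiable, strictly increasing, and asymptotic to a positive multiple of a positive power of $t$. Let $w$ be the common limit of $(x(t)-\bar x)/|x(t)-\bar x|$ and $x'(t)/|x'(t)|$. Applying (2.2) in both directions along the arc gives

$$
g(t)^Tx'(t)=\frac{d}{dt}h(x(t))\ge0.
$$

Hence $u^Tw\ge0$.

Fix a small $t_0>0$. We choose $t_k$ recursively, writing $x^k=x(t_k)$, $g_k=g(t_k)$ and $h_k=h(x^k)$. Take $t_k$ slightly below the parameter at which $h(x(t))=(1-\alpha)h_{k-1}$. By continuity, we can arrange that

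$$
0<(1-\alpha)h_{k-1}-h_k\le h_k\min\{\alpha|g_k|,\,1/k\}. \tag{4.8}
$$

Then $h_k/h_{k-1}\to1-\alpha$. The numbers $r_k=|x^k-\bar x|$ decrease strictly, and their successive ratios tend to a limit below one.

Apply Lemma 3.3 with $u_0=0$, $u_k=g_k/|g_k|$ for $k\ge1$, and $e_k=u^T(x^k-\bar x)-r_ku^Tw$. The resulting objective satisfies

$$
\nabla f(\bar x)=-u,\qquad \nabla f(x^k)=-u_k,\qquad f(x^k)=-r_ku^Tw.
$$

Thus $\bar x$ is non-stationary and $f(x^k)$ is nondecreasing.

It remains to check that $(x^k)$ is a run. By (4.8), each $x^{k+1}$ is an admissible output of restoration. At $k=0$ we have $\pi=0$, so restoration is called. For $k\ge1$, the entry of iteration $k-1$ is permanent and gives $H_k\le(1-\alpha)h_{k-1}$. Any $d$ feasible for (4.1) then satisfies

$$
h_k+g_k^Td\le h_{x^k}(d)\le(1-\alpha)h_{k-1}.
$$

By (4.8), $-\nabla f(x^k)^Td\le\alpha h_k$. So restoration is called again, and the run converges to $\bar x$. This contradicts (ii). $\square$

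## 5. Constraint qualifications.

We now compare (Q) with known conditions. A feasible point $\bar x$ is a *CAKKT point* if there are $x_j\to\bar x$ and multipliers $y^j$, nonnegative on $I$, such that

$$
\nabla f(x_j)+A(x_j)^Ty^j\to0,\qquad y^j_ic_i(x_j)\to0\quad\text{for all }i.
$$

It is an *AGP point* if, along some sequence $x_j\to\bar x$, the projection of $-\nabla f(x_j)$ onto

$$
\{d:\ A_E(x_j)d=0,\ \ \min\{c_I(x_j),0\}+A_I(x_j)d\le0\} \tag{5.1}
$$

tends to zero. The constraints are *CAKKT-regular* (respectively, *AGP-regular*) at $\bar x$ if the corresponding property implies stationarity for every continuously differentiable objective [4].

**Proposition 5.1.** *Suppose that (L$_1$) holds at $\bar x\in S$. If $-\nabla f(\bar x)\in K_h$, then $\bar x$ is both a CAKKT point and an AGP point. Consequently, either regularity condition implies (Q).*

*Proof.* The case $\nabla f(\bar x)=0$ is trivial. Otherwise write $-\nabla f(\bar x)=\lim\mu_jg_j$ with $g_j=A(x_j)^T\lambda_j$, and put $y^j=\mu_j\lambda_j$. By (L$_1$),

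$$
|y^j_ic_i(x_j)|=O(\mu_jh(x_j))=O(h(x_j)/|g_j|)\to0.
$$

This proves CAKKT. The vector $\mu_jg_j$ is normal to (5.1) at $0$, so its projection is zero. Since projections are nonexpansive, AGP follows. For the last assertion, take $f(x)=-u^Tx$ with $u\in K_h$. $\square$

The next result needs no analyticity.

**Theorem 5.2.** *Let $\bar x\in S$, and suppose that*

$$
\operatorname{dist}(x,S)=o\big(\sqrt{h(x)}\big)\qquad\text{as }x\to\bar x,\ x\notin S. \tag{5.2}
$$

*Then (Q) and (L$_{1/2}$) hold at $\bar x$.*

*Proof.* Apply (2.2) with $x+d$ a nearest point of $S$. This gives $\sigma(x)\operatorname{dist}(x,S)\ge(1-o(1))h(x)$, and hence

$$
\sigma(x)/\sqrt{h(x)}\to\infty. \tag{5.3}
$$

In particular, (L$_{1/2}$) holds.

Fix $v\in K^\circ$ with $\|v\|_\infty\le1$. For $y\in S$ and $t>0$, put

$$
D_y(t)=t^{-1}\operatorname{dist}_\infty(y+tv,S)\le1,
$$

where the distance is in the maximum norm. We claim that

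$$
D_y(t)\to0\qquad\text{as }(y,t)\to(\bar x,0),\ y\in S. \tag{5.4}
$$

In the proof of the claim, all estimates refer to this limit. By (2.2) and (5.2),

$$
d=O(t)\ \text{ and }\ h_y(d)=O(t^2)\quad\Longrightarrow\quad\operatorname{dist}(y+d,S)=o(t). \tag{5.5}
$$

*Large scales.* If $t\ge|y-\bar x|$, then $h_y(tv)=O(t^2)$, because $y$ is feasible and $v$ lies in the linearized cone at $\bar x$. Thus $D_y(t)=o(1)$ in this range.

*Halving the scale.* Let $y+d\in S$ be nearest to $y+2tv$ in the maximum norm. Then $d=O(t)$ and $h_y(d/2)\le h_y(d)/2=O(t^2)$. Applying (5.5) to $d/2$ gives

$$
D_y(t)\le D_y(2t)+o(1).
$$

We must show that these errors do not accumulate over many scales. This is where we use that there are finitely many constraints.

*A linear program.* Write the linearized constraints at $y$ as $b+Jd\le0$, splitting each equality into two inequalities. There are at most $2m$ rows, and $b\le0$. With $\mathbf 1$ the vector of ones, set

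$$
P_y(t)=\min\{\|w-v\|_\infty:\ b+tJw\le Ct^2\mathbf 1\}.
$$

Choose $C$ so that, for $(y,t)$ near $(\bar x,0)$, every $w$ with $\|w\|_\infty\le2$ and $y+tw\in S$ is feasible in this program. Then $P_y\le D_y$. Conversely, (5.5) gives $D_y\le P_y+o(1)$.

Given $\varepsilon>0$, we can therefore find $\delta>0$ such that, for $y\in S$ with $|y-\bar x|\le\delta$,

$$
P_y(t)\le\varepsilon\quad(\delta\le t\le2\delta),\qquad P_y(2t)\ge P_y(t)-\varepsilon\quad(0<t\le\delta). \tag{5.6}
$$

By linear programming duality,

$$
P_y(t)=\max\{\lambda^T(Jv+b/t-Ct\mathbf 1):\ \lambda\ge0,\ \|J^T\lambda\|_1\le1\}.
$$

The dual polyhedron is pointed and independent of $t$. It has at most $\nu$ vertices, where $\nu$ depends only on $m$ and $n$. Since $\lambda^Tb\le0$, it follows that $P_y$ is the maximum of at most $\nu$ concave functions of $t>0$.

*Counting scales.* Suppose that $t_i\le2\delta$ and $P_y(t_i)>4\varepsilon$. Then $t_i<\delta$ by (5.6). Let $\phi_i$ be one of the concave functions attaining the maximum at $t_i$. Since $\phi_i(\delta)\le\varepsilon$, there is $s\in(t_i,\delta)$ with $\phi_i(s)=P_y(t_i)/2$. Put $t_{i+1}=2s$. By concavity and (5.6),

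$$
\phi_i(t)<0\quad\text{for }t\ge t_{i+1},\qquad P_y(t_{i+1})\ge P_y(t_i)/2-\varepsilon>P_y(t_i)/4.
$$

If $P_y(t_0)>4^{\nu+1}\varepsilon$ for some $t_0\le\delta$, this construction produces $\nu+1$ distinct functions $\phi_0,\dots,\phi_\nu$, which is impossible. Thus $P_y\le4^{\nu+1}\varepsilon$ on $(0,\delta]$, and (5.4) follows.

*Proof of (Q).* Let $x_j\to\bar x$ be infeasible, with $g_j\in\partial h(x_j)$ and $g_j/|g_j|\to u$. Put $t_j=\sqrt{h(x_j)}$. By (5.2) and (5.4), there are feasible points $x_j+d_j$ with $d_j=t_jv+o(t_j)$. By (2.2), $g_j^Td_j\le L_0|d_j|^2$. Dividing by $t_j|g_j|$ and using (5.3), we get $u^Tv\le0$. Since $v\in K^\circ$ was arbitrary up to scaling, $u\in K^{\circ\circ}=K$. $\square$

**Remarks.** The error bound $\operatorname{dist}(x,S)=O(h(x))$ implies (5.2). Hence so do MFCQ, the constant rank condition and the constant positive linear dependence condition [3].

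The order in (5.2) is sharp. For the constraint $x^2=0$ we have $\operatorname{dist}(x,S)=\sqrt{h(x)}$, while $K=\{0\}$ and $K_h=\mathbb R$.

We close with three examples, all in the $\ell_\infty$ norm.

**Example 5.3** (beyond the error bound). Consider

$$
-x_1\le0,\qquad x_2-x_1^2\le0,\qquad x_1x_2\le0
$$

near $\bar x=0$. Here $S=\{x_1\ge0,\ x_2\le0\}$. We always have $-x_1\le h$. If $x_2>2h$, then $x_1^2>x_2/2>h\ge h^2$. This forces $x_1>0$, and then $h\ge x_1x_2>x_2^{3/2}/\sqrt2$. So $\operatorname{dist}(x,S)=O(h^{2/3})$, and Theorem 5.2 applies.

The error bound fails along $(t,t^2)$, $t>0$, where $h=t^3$ and the distance is $t^2$. For $f(x)=x_2$, the origin is non-stationary. However, at $(-t,0)$ we have $c_3=0$ and $\nabla f+t^{-1}\nabla c_3=0$. So AGP-regularity and CAKKT-regularity fail as well.

**Example 5.4** (the power in H3). For odd $r\ge3$, consider

$$
x_2\le0,\qquad (x_2+x_1^2)^r\le0
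$$

near the origin. At an infeasible point, each subgradient of $h$ is a convex combination of $(0,1)$ and $rh^{1-1/r}(2x_1,1)$. At $(t,0)$, $t\ne0$, only the second vector occurs. Thus (Q) holds, and (L$_p$) holds exactly for $p\ge1-1/r$. By Theorem 3.4, no order $p<1$ serves all polynomial constraints satisfying (Q), whereas the order $p=1$ does.

**Example 5.5** (the relaxation is needed). Minimize $(x_1-1)^2$ subject to

$$
c_1(x)=x_2+x_2^2=0,\qquad c_2(x)=x_1c_1(x)=0.
$$

The error bound holds at every feasible point, so Corollary 4.3 applies.

For small $x_2>0$, the exact linearization has a single solution, of length $O(h)$. It leaves $x_1$ unchanged and replaces $x_2$ by $x_2^2/(1+2x_2)$. With $B_k=0$, the SQP method of [18] accepts this step, since the predicted decrease is zero and $h$ decreases quadratically. From every start with $x_1^0\ne1$ and sufficiently small $x_2^0>0$, that method converges to the non-stationary point $(x_1^0,0)$.

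## 6. Conclusions.

Under H1, the efficiency hypothesis of [18] can be met by safe steps, for all objectives, exactly when (Q) and (L$_1$) hold. The square-root decrease known under MFCQ persists when $\operatorname{dist}(x,S)=o(\sqrt{h(x)})$. For more degenerate constraints satisfying (Q), the Łojasiewicz exponent of $h$ determines the attainable power, and one relaxed SQP step covers the whole range.

The necessity statements use objectives that are only continuously differentiable. Theorem 3.4 concerns safe steps, and Theorem 4.4 uses the freedom of the restoration procedure. We have not studied the local rate of Algorithm 4.1 or its numerical performance.
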